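\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{R}^e\!/\mathbb{R}\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\dof}{\operatorname{dof}}
\newcommand{\tconv}{\operatorname{tconv}}
\newcommand{\tmix}{t_{\rm mix}}

\begin{document}

\title{What Tropical Hit and Run Samples, and How Fast}
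\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we analyze the vertex Hit and Run sampler with extrapolation, which Yoshida, Miura and Barnhill proposed for uniform sampling from a tropical polytope. For every tropical polytope we determine its mixing time, up to absolute constants, from the distances between the vertices. This time is at most linear in the number of vertices, whatever the dimension. The limit, however, is not uniform on any polytope of dimension at least two. Its mass on the tropical line segments between vertices is at least an absolute constant, and all but $C\exp(-\kappa k)$ of its mass lies on countably many $k$-dimensional affine subspaces, where $C,\kappa>0$ are absolute.
\end{abstract}

\section{Introduction}

A Hit and Run (HAR) sampler explores a convex set by drawing a chord through its current position and moving to a uniform point of that chord. Two things must be known about such a sampler: what it converges to, and how long this takes.

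In 1984, Smith proved that classical HAR converges to the uniform distribution \cite{Smith}. In 1999, Lov\'asz bounded its mixing time from a warm start, and in 2006 Lov\'asz and Vempala treated arbitrary interior starting points \cite{Lov,LV}. Their bounds grow polynomially with the dimension and with the ratio of the circumradius to the inradius.

In 2022, Yoshida, Miura and Barnhill introduced a tropical version, the \emph{vertex HAR with extrapolation} \cite{YMB}. It picks a vertex of a tropical polytope, projects the current point onto the tropical hull of the other vertices, and moves to a uniform point of the tropical line segment from this projection to the chosen vertex. Their main theorem states that the limit is uniform, with a proof offered for polytropes. They also report that many points in their experiments fall on the boundary. Tropical HAR has since been used for volume estimation \cite{BYM} and in statistical software \cite{TML}. We know of no earlier bound on the mixing time of this chain.

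We ask what the chain really samples, and how fast. Let $\cP\subset\TT$ be a tropical polytope with $s\ge2$ vertices and tropical diameter $D$. Let $F(r)$ be the fraction of the $\binom s2$ pairs of vertices whose tropical distance is at least $r$, and put
\begin{equation}\label{eq:T}
T(\cP):=\min\{n\in\mathbb Z_{\ge1} : F(2^{-n}D)\ge 1/n\}.
\end{equation}
The answer, proved in Theorems \ref{thm:mix} and \ref{thm:limit}, is the following.

\begin{theorem*}
There are absolute constants $\kappa,C>0$ such that, for every $\cP$, the vertex HAR with extrapolation has a unique stationary distribution $\mu$, and:
\begin{enumerate}
\item[(a)] Its total variation mixing time from the worst starting point lies between $\kappa T(\cP)$ and $CT(\cP)$.
\item[(b)] The union of the tropical line segments between vertices has $\mu$-mass at least $\kappa$.
\item[(c)] For every $k\ge1$, some countable union of affine subspaces of dimension at most $k$ has $\mu$-mass at least $1-C\exp(-\kappa k)$.
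\end{enumerate}
\end{theorem*}

We always have $T(\cP)\le\lceil s/2\rceil$, and $T(\cP)\le 1+\log_2D$ when the vertices are integral. On a tropical ball of any dimension $T(\cP)=1$. Thus the chain mixes quickly however thin or high-dimensional the polytope is. But a typical sample has only a bounded number of degrees of freedom. The uniformity theorem of \cite{YMB} therefore fails on every tropical polytope of dimension at least two, and the total variation distance from uniform tends to $1$ exponentially in the dimension. On the tropical ball in the plane, exactly one quarter of the mass lies on the boundary (Example \ref{ex:hex}).

We study Algorithms 7 and 8 as they are stated in the arXiv version of \cite{YMB}. The appendix of \cite{BYM} describes a variant that truncates the segment. That is a different chain, and we make no claim about it or about any implementation.

The closest classical process is the chain of Diaconis and Freedman \cite{DF}, which moves to a uniform point between its position and a random vertex. On a simplex its limit has a Dirichlet density, see \cite{PT}, in contrast with (b) and (c). The idea that max-plus iterations can erase their initial condition in finitely many steps is the memory loss property of Mairesse \cite{Mairesse}, developed further by Merlet \cite{Merlet}. We use a quantitative form of this idea, together with the standard renewal arguments of Doeblin and Kac \cite{MT}.

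Section \ref{sec:basics} collects the tropical facts we need. Section \ref{sec:mix} shows that the chain restarts on tropical line segments and determines its mixing time. Section \ref{sec:limit} describes the limit. Section \ref{sec:other} treats the version with random subsets of vertices and Metropolis--Hastings filtering. Throughout, $\kappa$ and $C$ are positive absolute constants whose values may change from line to line.

\section{Tropical Basics}\label{sec:basics}

We compute with representatives in $\R^e$ of points of $\TT$ and compare them coordinatewise. We write $x\oplus y$ for the coordinatewise maximum and $\ell\odot x:=x+\ell\mathbf 1$. General references are \cite{DS,MS}.

\begin{definition}[Tropical Metric]
Let $m(x,y):=\max_j(x_j-y_j)$. This is the least $\ell$ with $x\le\ell\odot y$, and it satisfies the triangle inequality. The \emph{tropical distance} is $d(x,y):=m(x,y)+m(y,x)$.
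\end{definition}

\begin{definition}[Tropical Polytope and Projection]
For a finite nonempty set $U$, let $\tconv(U)$ be the set of all $\bigoplus_{a\in U}\ell_a\odot a$ with $\ell_a\in\R$. The \emph{projection} onto it is
\[
\pi_U(x):=\bigoplus_{a\in U}\lambda_a(x)\odot a,\qquad \lambda_a(x):=\min_j(x_j-a_j).
\]
We have $\pi_U(x)\le x$, with equality exactly when $x\in\tconv(U)$. The \emph{tropical line segment} between $y$ and $u$ is $\Gamma_{y,u}:=\tconv(y,u)$.
\end{definition}

We fix $\cP=\tconv(V)$, where $|V|=s\ge2$ and no element of $V$ lies in the hull of the others. The letters $a,b,c,u$ denote vertices. Tropical balls are tropically convex, so the diameter $D$ is attained by two vertices. We put $\cE:=\bigcup_{a,b\in V}\Gamma_{a,b}$. This is a finite union of ordinary line segments.

The segment $\Gamma_{y,u}$ consists of the points $z_\ell=y\oplus\ell\odot u$ with $\lambda_u(y)\le\ell\le m(y,u)$. Since $z_\ell-u=\max(y-u,\ell\mathbf 1)$, we have (compare \cite[Lemma 3.3]{YMB})
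\begin{equation}\label{eq:seg}
\lambda_u(z_\ell)=\ell,\qquad m(z_\ell,u)=m(y,u),\qquad d(z_\ell,z_{\ell'})=|\ell-\ell'|.
\end{equation}
In particular a point of $\Gamma_{y,u}$ is determined by its distance $m(y,u)-\ell$ from $u$.

\begin{definition}[Excess]
The \emph{excess} of an ordered triple is
\[
\ex(x,b,c):=m(x,b)+m(b,c)-m(x,c).
\]
It does not depend on the choice of representatives.
\end{definition}

\begin{lemma}\label{lm:ex}
The excess has the following properties.
\begin{enumerate}
\item[(i)] $0\le\ex(x,b,c)\le\min\{d(x,b),d(b,c)\}$, and $\ex(c,b,c)=d(b,c)$.
\item[(ii)] $|\ex(x,b,c)-\ex(x',b,c)|\le d(x,x')$.
\item[(iii)] $\ex(a,b,c)+\ex(b,a,c)=d(a,b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inequalities in (i) are triangle inequalities for $m$. For (ii), add $m(x,b)-m(x',b)\le m(x,x')$ and $m(x',c)-m(x,c)\le m(x',x)$. The two identities follow by expanding the definition.
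\end{proof}

\section{Mixing on a Tropical Polytope}\label{sec:mix}

\subsection{One Step of the Vertex HAR}

Algorithm \ref{alg} is Algorithm 7 of \cite{YMB} in our notation.

\begin{algorithm}[H]
\caption{Vertex HAR with extrapolation}\label{alg}
\begin{algorithmic}
\State {\bf Input:} The vertex set $V$ and a point $x_0\in\cP$.
\For{$t=1,2,\ldots$}
\State Draw $u_t\in V$ and $w_t\in(0,1)$ uniformly and independently.
\State Set $y_t:=\pi_{V\setminus\{u_t\}}(x_{t-1})$, \ $L_t:=d(y_t,u_t)$, \ $\xi_t:=w_tL_t$.
\State Set $\ell_t:=m(y_t,u_t)-\xi_t$ and $x_t:=y_t\oplus\ell_t\odot u_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

Note that $0<L_t\le D$. We write $K$ for the transition kernel on $\cP$, and $\PP_x,\EE_x$ for the chain started at $x$.

\begin{lemma}\label{lm:step}
Consider one step from $x$ to $x'$, with data $u,y,L,\xi,\ell$, and let $a\ne u$ be a vertex.
\begin{enumerate}
\item[(i)] $\ell=m(x,u)-\xi=\lambda_u(x')$, \ $d(x',u)=\xi$, and $d(x,x')=|d(x,u)-\xi|$.
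\item[(ii)] $d(x,u)\le L\le\min\{d(x,a),d(x,u)\}+d(a,u)$.
\item[(iii)] $\lambda_a(x)\odot a\le x'\le x\oplus\ell\odot u$, with equality on the right if $\ell\ge\lambda_u(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $x=y\oplus\lambda_u(x)\odot u$ and $\lambda_a(x)\odot a\le y\le x$. This gives (iii). It also shows that $y$ and $x$ agree in a coordinate where $x-a$ is smallest, so $\lambda_u(y)\le\lambda_u(x)\le m(y,u)$. Thus \eqref{eq:seg} applies to both $x$ and $x'$. This gives (i) and
\begin{equation}\label{eq:back}
L-d(x,u)=\lambda_u(x)-\lambda_u(y)\ge0 .
\end{equation}
From $y\ge\lambda_a(x)\odot a$ and $x\ge\lambda_u(x)\odot u$ we get
\begin{equation}\label{eq:lam}
\lambda_u(y)\ge\lambda_a(x)-m(u,a),\qquad \lambda_u(x)\le\lambda_a(x)+m(a,u).
\end{equation}
Hence $L\le d(x,u)+d(a,u)$. Finally, $\lambda_a(x)\odot a\le y\le x$ gives $d(y,a)\le d(x,a)$, so $L\le d(x,a)+d(a,u)$.
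\end{proof}

\begin{example}[Tropical Ball]\label{ex:ball}
The unit vectors $\mathbf e_1,\ldots,\mathbf e_e$ are the vertices of the ball $\{x:\max x-\min x\le1\}$, and $\lambda_{\mathbf e_i}(x)=x_i-1$ on it. Suppose that $\mathbf e_i$ is drawn, and normalize so that $\max_{j\ne i}x_j=0$. The step replaces $x_i$ by a uniform number $z\in(-1,1)$, and it replaces every other $x_j$ by $\max(x_j,z-1)$.
\end{example}

\subsection{Renewal on a Tropical Line Segment}

\begin{definition}
A time $t$ is a \emph{renewal} if $\xi_{t-1}+\xi_t<\ex(x_{t-2},u_{t-1},u_t)$. We write $\tau$ for the first renewal $t\ge2$.
\end{definition}

\begin{lemma}\label{lm:renew}
If $t$ is a renewal, then $x_t$ is the point of $\Gamma_{u_{t-1},u_t}$ at distance $\xi_t$ from $u_t$.
\end{lemma}
\begin{proof}
Write $x=x_{t-2}$, $b=u_{t-1}$ and $c=u_t$. The excess is positive, so $b\ne c$. By Lemma \ref{lm:step},
\[
\ell_{t-1}\odot b\oplus\ell_t\odot c\;\le\;x_t\;\le\;x\oplus\ell_{t-1}\odot b\oplus\ell_t\odot c .
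\]
Since $x_{t-1}\ge\ell_{t-1}\odot b$, we also have
\[
\ell_t\ge\ell_{t-1}+m(b,c)-\xi_t=m(x,b)+m(b,c)-\xi_{t-1}-\xi_t>m(x,c).
\]
So $x\le\ell_t\odot c$, and the two bounds on $x_t$ coincide.
\end{proof}

For a triple of vertices $\beta=(a,b,c)$ with $\ex(\beta)>0$, let $\nu_\beta$ be the law of the point of $\Gamma_{b,c}$ whose distance from $c$ is uniform on $(0,\ex(\beta)/3)$.

\begin{lemma}\label{lm:minor}
Let $\epsilon=\ex(\beta)/3>0$, and run three steps from $x$ with $(u_1,u_2,u_3)=\beta$. Let $\Lambda_1,\Lambda_2,\Lambda_3\ge\epsilon$ be numbers such that $L_t\le\Lambda_t$ whenever $\xi_j<\epsilon$ for all $1\le j<t$. Then
\[
\PP_x(3\text{ is a renewal},\ x_3\in\cdot\mid\beta)\ \ge\ \frac{\epsilon^3}{\Lambda_1\Lambda_2\Lambda_3}\,\nu_\beta .
\]
\end{lemma}
\begin{proof}
The event $\xi_1,\xi_2<\epsilon$ has probability at least $\epsilon^2/(\Lambda_1\Lambda_2)$. On it, $L_3\ge d(x_2,c)\ge d(b,c)-\xi_2>\epsilon$. So $\xi_3$ has conditional density at least $1/\Lambda_3$ on all of $(0,\epsilon)$. If also $\xi_3<\epsilon$, then $\ex(x_1,b,c)\ge3\epsilon-\xi_1>\xi_2+\xi_3$ by Lemma \ref{lm:ex}(ii). Now apply Lemma \ref{lm:renew}.
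\end{proof}

We use Doeblin's theorem in the following form \cite[Chapter 16]{MT}. Suppose that $K^n(x,\cdot)\ge\nu$ for all $x$, where $\nu$ is a measure of mass $\alpha>0$. Then $K$ has a unique stationary distribution $\mu$, we have $\mu\ge\nu$, and $\|K^t(x,\cdot)-\mu\|_{\rm TV}\le(1-\alpha)^{\lfloor t/n\rfloor}$.

\begin{proposition}\label{prop:doeblin}
There is a measure $\nu$ on $\cE$ of mass at least $1/(864s)$ such that $\PP_x(3\text{ is a renewal},\,x_3\in\cdot)\ge\nu$ for all $x\in\cP$. Hence $\tau$ has finite moments of all orders, there is a unique stationary distribution $\mu$, and
\[
\|K^t(x,\cdot)-\mu\|_{\rm TV}\le\Bigl(1-\frac1{864s}\Bigr)^{\lfloor t/3\rfloor}.
\]
\end{proposition}
\begin{proof}
Apply Lemma \ref{lm:minor} with $\Lambda_t=D$ and average over $\beta$. The resulting measure has mass $\EE[\ex(\beta)^3]/(27D^3)$. By Lemma \ref{lm:ex}(iii) and convexity, $\EE[\ex(\beta)^3]\ge\EE[d(a,b)^3]/8$. If two vertices $a',a''$ are at distance $D$, then $d(a',b)^3+d(a'',b)^3\ge D^3/4$ for every $b$. So $\EE[d(a,b)^3]\ge D^3/(4s)$.
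\end{proof}

\begin{example}[The Planar Ball]\label{ex:hex}
Take $e=3$ in Example \ref{ex:ball}, so that $\cP$ is a hexagon and a polytrope. Let the two coordinates that are not drawn be $0$ and $-\gamma$, with $\gamma\ge0$. The new point has coordinates $z$, $0$ and $\max(-\gamma,z-1)$. Its range $\max x-\min x$ equals $-z$, $\gamma$, $z+\gamma$ or $1$ on the four intervals into which $-\gamma$, $0$ and $1-\gamma$ cut $(-1,1)$. So its expected range is $(1+\gamma)/2$, and it lies on $\partial\cP$ with probability $\gamma/2$.

The three gaps between three numbers add up to twice their range. In stationarity this gives $\frac32\EE\gamma=(1+\EE\gamma)/2$, so $\EE\gamma=1/2$ and $\mu(\partial\cP)=1/4$.
\end{example}

\begin{remark}
The argument for uniformity in \cite{YMB} assumes that, in a polytrope, the new point has the same extrapolation as the old one. In Example \ref{ex:hex} this is false when $z>1-\gamma$. At that point the segment bends and runs along the boundary, where segments with different values of $\gamma$ merge.
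\end{remark}

\subsection{The Mixing Time}

Let $\tmix$ be the least $t$ with $\sup_x\|K^t(x,\cdot)-\mu\|_{\rm TV}\le1/4$. To find it we follow the distance of the chain from a central vertex.

Let $\rho$ be the least radius of a closed ball that is centered at a vertex and contains more than $s/2$ vertices, and let $o$ be the center of such a ball. By minimality, at least half of the vertices are at distance at least $\rho$ from any given vertex. Define
\[
R(x):=d(x,o),\qquad r(a):=d(a,o)\ \text{ for }a\ne o,\qquad r(o):=\min_{a\ne o}r(a)\le\rho,
\]
and write $R_t=R(x_t)$ and $r_t=r(u_t)$. Lemma \ref{lm:step}, applied with $a=o$ or, if $u_t=o$, with the vertex nearest to $o$, gives
\begin{equation}\label{eq:rec}
|L_t-R_{t-1}|\le r_t,\qquad |R_t-\xi_t|\le r_t,\qquad |R_t-w_tR_{t-1}|\le2r_t .
\end{equation}
Let $Q(\theta)$ be the fraction of vertices with $r(a)\ge\theta$, and put
\[
g(R):=\min\{n\in\mathbb Z_{\ge1}:Q(2^{-n}R)\ge1/n\},\qquad \varphi(R):=\frac1s\sum_{a\in V}\frac{r(a)}{R+r(a)} .
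\]
The function $g$ is nondecreasing, and for integers $k\ge0$ it satisfies
\begin{equation}\label{eq:g}
g(2^kR)\le g(R)+k,\qquad g(R)\le\lceil1/Q(R)\rceil .
\end{equation}

\begin{lemma}\label{lm:Tg}
$T(\cP)/2\le g(D)\le2T(\cP)$.
\end{lemma}
\begin{proof}
It suffices to show that $F(2\theta)\le2Q(\theta)$ and $Q(2\theta)\le2F(\theta)$ for $\theta>0$. The first inequality follows from $d(a,b)\le r(a)+r(b)$. For the second, note that $F(\theta)\ge\PP(d(a,b)\ge\theta)$ for independent uniform vertices $a,b$. If $\theta\le\rho$, this probability is at least $1/2$. If $\theta>\rho$, then $r(a)\ge2\theta$ and $d(b,o)\le\rho$ imply $d(a,b)\ge\theta$, so it is at least $Q(2\theta)/2$.
\end{proof}

The \emph{size} of $\beta=(a,b,c)$ is $|\beta|:=\max\{r(a),r(b),r(c)\}$. We call $\beta$ \emph{good} if $\ex(\beta)\ge|\beta|/4$.

\begin{lemma}\label{lm:good}
Let $x\in\cP$ and $\theta>0$.
\begin{enumerate}
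\item[(i)] A uniform triple is good and has size at least $\theta$ with probability at least $Q(\theta)/24$.
\item[(ii)] If $\beta$ is good, then $\PP_x(3\text{ is a renewal},\,x_3\in\cdot\mid\beta)\ge\kappa\frac{|\beta|}{R(x)+|\beta|}\nu_\beta$.
\item[(iii)] $\PP_x(3\text{ is a renewal})\ge\kappa\varphi(R(x))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) With probability at least $Q(\theta)/4$ we have $r(a)\ge\theta$, $d(a,b)\ge\rho$ and $d(c,o)\le\rho$. The diameter $\Delta$ of such a triple is at least $\rho$, so $|\beta|\le\rho+\Delta\le2\Delta$. By Lemma \ref{lm:ex}(iii), one of its six orderings has excess at least $\Delta/2$, and that ordering is good.

(ii) We have $a\ne b\ne c$ and $|\beta|/12\le\ex(\beta)/3\le2|\beta|/3$. By \eqref{eq:rec} and Lemma \ref{lm:step}(ii), $L_1\le R(x)+|\beta|$, $L_2\le\xi_1+d(a,b)$ and $L_3\le\xi_2+d(b,c)$. Apply Lemma \ref{lm:minor} with $\Lambda_1=R(x)+|\beta|$ and $\Lambda_2=\Lambda_3=3|\beta|$.

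(iii) This follows from (i) and (ii), since $\theta/(R(x)+\theta)$ is nondecreasing in $\theta$.
\end{proof}

The next two propositions show that a renewal from distance $R$ takes about $g(R)$ steps.

\begin{proposition}\label{prop:fast}
Let $R\ge0$ and $n=g(R)$. There is a measure $\nu_R$ of mass at least $\kappa$ such that $\PP_x(\tau\le6n,\ x_{6n}\in\cdot)\ge\nu_R$ whenever $R(x)\le R$.
\end{proposition}
\begin{proof}
Let $\theta$ be the largest number with $Q(\theta)\ge1/(2n)$. Then $\theta\ge2^{-n}R$ and $\PP(r_t>\theta)<1/(2n)$. Call a triple a \emph{success} if it is good and has size at least $\theta$. Call it a \emph{failure} if it has size greater than $\theta$ and is not a success. Their probabilities are $q\ge1/(48n)$ and $q'\le3/(2n)\le72q$.

Cut $u_1,\ldots,u_{6n}$ into $2n$ consecutive triples. Let $\mathcal A$ be the event that the first $n$ triples have size at most $\theta$ and that, among the last $n$, there is a success with no failure before it. Then
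\[
\PP(\mathcal A)\ge\Bigl(1-\frac1{2n}\Bigr)^{3n}\bigl(1-(1-q)^n\bigr)\frac{q}{q+q'}\ge\kappa .
\]
Condition on a sequence of vertices in $\mathcal A$. The $w_j$ remain independent and uniform. Let $\beta=(u_{t+1},u_{t+2},u_{t+3})$ be the first success among the last $n$ triples. Then $t\ge3n$ and $r_1,\ldots,r_t\le\theta$, so \eqref{eq:rec} gives $\EE R_t\le2^{-t}R+4\theta\le5\theta$. Hence $R_t\le10|\beta|$ with probability at least $1/2$.

By Lemma \ref{lm:good}(ii), the law of $x_{t+3}$, restricted to the event that $t+3$ is a renewal, dominates $\kappa\nu_\beta$. This measure does not depend on $x$. Apply the remaining steps to it and integrate over $\mathcal A$.
\end{proof}

\begin{proposition}\label{prop:slow}
Suppose that $n=g(R(x))\ge40$. Put $\theta=2^{1-n}R(x)$ and $N=\lfloor n/40\rfloor$. The event
\[
\mathcal B:=\{r_1,\ldots,r_N<\theta\ \text{ and }\ w_1\cdots w_N\ge2^{-n/2}\}
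\]
has probability at least $0.9$. On $\mathcal B$, the chain started at $x$ has $\tau>N$, and $R_t,\xi_t,L_t\ge2^{n/4}\theta$ for $1\le t\le N$. Consequently $\EE_x\tau\ge\kappa\, g(R(x))$ for every $x\in\cP$.
\end{proposition}
\begin{proof}
By the minimality of $n$ we have $Q(\theta)<1/(n-1)$. Also $\EE[-\ln w_t]=1$. So the union bound and Markov's inequality show that $\mathcal B$ fails with probability at most $N/(n-1)+2N/(n\ln2)<0.1$.

On $\mathcal B$, \eqref{eq:rec} gives $R_t\ge(2^{n/2-1}-2N)\theta$ and $L_t\ge\xi_t\ge R_t-\theta\ge2^{n/4}\theta$. For $2\le t\le N$ we have $\ex(x_{t-2},u_{t-1},u_t)\le d(u_{t-1},u_t)<2\theta<\xi_t$, so $t$ is not a renewal. The last claim follows, as it is trivial when $g(R(x))<40$.
\end{proof}

\begin{theorem}\label{thm:mix}
For every tropical polytope, $\kappa T(\cP)\le\tmix\le CT(\cP)$. Moreover $\|K^t(x,\cdot)-\mu\|_{\rm TV}\le C\exp(-\kappa t/T(\cP))$ for all $x$ and $t$.
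\end{theorem}
\begin{proof}
The upper bounds follow from Proposition \ref{prop:fast} with $R=D$, Doeblin's theorem and Lemma \ref{lm:Tg}.

For the lower bound choose $x\in\cP$ with $R(x)\ge D/2$, so that $n=g(R(x))\ge g(D)-1$. Since $\tmix\ge1$, we may assume that $n\ge40$. On the event $\mathcal B$, the chain started at $x$ has $R_N\ge2^{n/4}\theta$, while the chain started at $o$ has $R_N\le2N\theta<2^{n/4}\theta$ by \eqref{eq:rec}. So $\|K^N(x,\cdot)-K^N(o,\cdot)\|_{\rm TV}\ge0.8$, and $\tmix>N$.
\end{proof}

\begin{remark}
Every vertex is at distance at least $D/2$ from one of two vertices that attain the diameter. So $F(D/2)\ge(s-1)/\binom s2=2/s$, and $T(\cP)\le\lceil s/2\rceil$. If $\delta$ is the least distance between two vertices, then $F(\delta)=1$, and $T(\cP)\le1+\log_2(D/\delta)$.
\end{remark}

\begin{example}
Let $s=e\ge3$ and $h_1,\ldots,h_s>0$. The points $h_i\mathbf e_i$ are the vertices of the polytrope $\{x:x_i-x_j\le h_i\text{ for all }i,j\}$, and their distances are $h_i+h_j$. For $h_i=1$ we get the ball, with $T=1$. For $h_i=2^{-i}$ the value of $T$ is of order $\sqrt s$. For $h_1=1$ and $h_2=\cdots=h_s=2^{-s}$ we get $T=\lceil s/2\rceil$. So the worst mixing time among polytopes with $s$ vertices is of order exactly $s$.
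\end{example}

\section{The Limit Distribution on a Tropical Polytope}\label{sec:limit}

Each step brings in one new real parameter, and renewals can be far apart. We show that almost every new parameter overwrites the previous one, so that only a few are present at any time.

\subsection{Counting Degrees of Freedom}

\begin{definition}
Let $G$ be the countable subgroup of $\R$ generated by the coordinates of the chosen representatives of the vertices. Let $\dof(x)+1$ be the number of cosets of $G$ that contain a coordinate of $x$, and put $S_k:=\{x\in\cP:\dof(x)\le k\}$.
\end{definition}

The function $\dof$ is well defined on $\TT$, and $\cE\subset S_1$. The set $S_k$ lies in a countable union of affine subspaces of dimension at most $k$. Indeed, such a subspace is obtained by dividing the coordinates into at most $k+1$ groups and fixing, in $G$, the differences inside each group.

\begin{definition}
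Step $t$ \emph{covers} the vertex $a$ if $\ell_t\odot u_t\ge\lambda_a(x_{t-1})\odot a$. A step $t\ge2$ is \emph{quiet} if it covers $u_{t-1}$, that is, if $\ell_t\odot u_t\ge\ell_{t-1}\odot u_{t-1}$. Otherwise it is \emph{loud}. Let $M$ be the number of loud steps $t$ with $2\le t\le\tau$.
\end{definition}

\begin{lemma}\label{lm:cover}
Let $a$ be a vertex.
\begin{enumerate}
\item[(i)] If step $t$ covers $a$, then $x_t=x_{t-1}\oplus\ell_t\odot u_t$.
\item[(ii)] Given the past and $u_t$, step $t$ fails to cover $a$ with probability at most $(r(a)+r_t)/L_t$.
\item[(iii)] If $x_0\in\cE$, then $\dof(x_t)\le M+2$ for $0\le t\le\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the notation of Lemma \ref{lm:step}, covering means that $\ell\ge\lambda_a(x)+m(a,u)$. By \eqref{eq:lam}, or trivially if $a=u$, this implies $\ell\ge\lambda_u(x)$. So (i) follows from Lemma \ref{lm:step}(iii).

The number $\ell$ is uniform on an interval of length $L$ with left end $\lambda_u(y)$. If $a\ne u$, the values that fail to cover $a$ fill a length of at most $d(a,u)$, by \eqref{eq:lam}. If $a=u$, they fill a length $L-d(x,u)\le r(u)$, by \eqref{eq:back} and Lemma \ref{lm:step}(ii). This proves (ii).

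Every coordinate of $y_j$ is congruent modulo $G$ to a coordinate of $x_{j-1}$. If the steps $j+1,\ldots,t$ are quiet, then (i) gives $x_t=y_j\oplus\ell_t\odot u_t$, and so $\dof(x_t)\le\dof(x_{j-1})+1$. Applying this with $j=1$ and with each loud step $j$ proves (iii).
\end{proof}

The key estimate is that a loud step is never much more likely than a renewal.

\begin{lemma}\label{lm:loud}
For every $x\in\cP$ we have $\PP_x(\text{step $2$ is loud})\le C\,\PP_x(4\text{ is a renewal})$.
\end{lemma}
\begin{proof}
Put $z=w_1R(x)$ and $r^*=\max(r_1,r_2)$. By \eqref{eq:rec}, $L_2\ge z-3r^*$. Treating the cases $z\le6r^*$ and $z>6r^*$ separately, we obtain from Lemma \ref{lm:cover}(ii) that
\[
\PP_x(\text{step $2$ is loud})\le\EE\min\Bigl\{1,\frac{2r^*}{L_2}\Bigr\}\le7\,\EE\frac{r^*}{z+r^*}.
\]
On the other hand $R_1\le z+2r_1$. The variables $z,r_1,r_2$ are independent, and $r_1,r_2$ have the same law. Hence
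\[
\EE\varphi(R_1)=\EE\frac{r_2}{R_1+r_2}\ge\EE\Bigl[\frac{r^*}{z+3r^*};\ r_2\ge r_1\Bigr]\ge\frac16\,\EE\frac{r^*}{z+r^*}.
\]
Finally, Lemma \ref{lm:good}(iii) applied at time $1$ gives $\PP_x(4\text{ is a renewal})\ge\kappa\EE\varphi(R_1)$.
\end{proof}

\begin{proposition}\label{prop:M}
For all $x\in\cP$ and $k\ge0$ we have $\PP_x(M\ge k)\le C\exp(-\kappa k)$.
\end{proposition}
\begin{proof}
By the Markov property at time $t-2$ and Lemma \ref{lm:loud},
\begin{align*}
\EE_xM&\le\sum_{t\ge2}\PP_x(\tau>t-2,\ \text{step $t$ is loud})\\
&\le C\sum_{t\ge2}\PP_x(t-2<\tau\le t+2)\le4C .
\end{align*}
So there is an absolute integer $k_0\ge1$ with $\PP_x(M\ge k_0)\le1/2$ for all $x$. Let $\sigma$ be the time of the $j$-th loud step. If $M\ge j+k_0+1$, then $\sigma\le\tau$ and there are at least $k_0$ loud steps in $[\sigma+2,\tau]$. These steps are counted by the variable $M$ of the chain restarted at $\sigma$. The strong Markov property gives $\PP_x(M\ge j+k_0+1)\le\frac12\PP_x(M\ge j)$.
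\end{proof}

\subsection{The Time Between Renewals}

In stationarity the intervals between renewals are weighted by their lengths, so Proposition \ref{prop:M} alone is not enough. We need a moment of $\tau$ beyond the first. The chain might be delayed by a visit to a very distant vertex, but such a visit usually causes a renewal itself.

\begin{lemma}\label{lm:leap}
Let $0<\eta<1$. Suppose that $R_0\le h$, $r_2\le h$, $r_1\ge11h/\eta^2$ and $w_1,w_2\le1-\eta$. Then $2$ is a renewal.
\end{lemma}
\begin{proof}
Write $b=u_1$, $c=u_2$ and $\delta=d(b,c)$. Since $r(b)>r(c)$ we have $b\ne o$, so $\delta\ge10h/\eta^2$. Also $d(x_0,c)\le2h$. Hence $\ex(x_0,b,c)\ge\delta-2h$ by Lemma \ref{lm:ex}, and $L_1\le\delta+2h$ by Lemma \ref{lm:step}(ii). Therefore
\[
z:=\delta-\xi_1\ge\eta\delta-2h\ge8h/\eta .
\]
By Lemma \ref{lm:step}(i), $d(x_0,x_1)=|d(x_0,b)-\xi_1|\le z+2h$. So $L_2\le R_1+r_2\le z+4h$, and $\xi_2\le(1-\eta)(z+4h)\le z-4h$. Thus $\xi_1+\xi_2\le\delta-4h<\ex(x_0,b,c)$.
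\end{proof}

\begin{proposition}\label{prop:moment}
For every $x\in\cP$ we have $\EE_x\tau^{3/2}\le Cg(R(x))^{3/2}$.
\end{proposition}
\begin{proof}
Write $g_0=g(R(x))$. Fix an integer $n\ge2$, put $p=n^{-0.9}$, and let $\theta$ be the largest number with $Q(\theta)\ge p$. Then $\PP(r_t>\theta)<p$ and $g(\theta)\le\lceil1/p\rceil$. Put $H_t=\max\{R(x),\theta,r_1,\ldots,r_t\}$. By \eqref{eq:rec}, $R_t\le3nH_t$ for $t\le n$. Call $t\in[1,n]$ a \emph{leap} if $r_t\ge33n^3H_{t-1}$. We divide the event $\{\tau>n+1\}$ into three cases.

\emph{There is a leap.} Given the past, $t$ is a leap with probability at most $p$. In that case Lemma \ref{lm:leap}, with $h=3nH_{t-1}$ and $\eta=1/n$, shows that $t+1$ is a renewal unless $r_{t+1}>\theta$ or $\max(w_t,w_{t+1})>1-1/n$. So this case has probability at most
\[
\sum_{t=1}^n\PP_x(\tau>t-1)\,p\,(p+2/n)\le3p^2\,\EE_x\tau .
\]

\emph{More than $2np$ times $t\le n$ have $r_t>\theta$.} By Chernoff's bound, this has probability at most $\exp(-n^{0.1}/3)$.

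\emph{Neither of these occurs.} Then $R_0,\ldots,R_n$ are all at most
\[
R^*:=3n\,(33n^3)^{2np}\max\{R(x),\theta\},
\]
and $g(R^*)\le g_0+Cn^{0.9}$ by \eqref{eq:g}. Apply Proposition \ref{prop:fast} to consecutive blocks of $6g(R^*)$ steps. It shows that this case has probability at most $(1-\kappa)^{\lfloor n/(6g(R^*))\rfloor}$.

Altogether,
\[
\PP_x(\tau>n+1)\le C\exp(-\kappa n/g_0)+C\exp(-\kappa n^{0.1})+3n^{-1.8}\,\EE_x\tau .
\]
Multiplying by $n^{1/2}$ and summing gives $\EE_x\tau^{3/2}\le Cg_0^{3/2}+C\EE_x\tau$. The left side is finite by Proposition \ref{prop:doeblin}, and $\EE_x\tau\le(\EE_x\tau^{3/2})^{2/3}$. The claim follows.
\end{proof}

\subsection{Concentration in Bounded Dimension}

\begin{theorem}\label{thm:limit}
For every tropical polytope, $\mu(\cE)\ge\kappa$, and $\mu(S_k)\ge1-C\exp(-\kappa k)$ for all $k\ge1$.
\end{theorem}
\begin{proof}
Consider the stationary chain with times in $\mathbb Z$. Let $\mathcal R$ be the event that $0$ is a renewal, and let $\tau$ still be the first renewal $t\ge2$. We use the following form of Kac's formula. For every Borel set $A\subset\cP$,
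\begin{equation}\label{eq:kac}
\mu(A)\le\EE\bigl[\#\{0\le t<\tau:x_t\in A\};\ \mathcal R\bigr]\le2\mu(A).
\end{equation}
Indeed, by stationarity the middle term equals
\[
\sum_{t\ge0}\PP\bigl(-t\text{ is a renewal, there is no renewal in }[-t+2,0],\ x_0\in A\bigr).
\]
By Proposition \ref{prop:doeblin} there is almost surely a last renewal $\sigma\le0$. The first two conditions hold for $-t=\sigma$, possibly for $-t=\sigma-1$, and for no other $t$. This proves \eqref{eq:kac}.

Put $g_0=g(R_0)$. By Propositions \ref{prop:slow} and \ref{prop:moment}, $\kappa g_0\le\EE_{x_0}\tau\le Cg_0$. The event $\mathcal R$ is determined by the past. So \eqref{eq:kac} with $A=\cP$ gives an absolute constant $\kappa_1>0$ with
\begin{equation}\label{eq:norm}
\kappa_1\le\EE[g_0;\mathcal R]\le C .
\end{equation}

\emph{The mass of $S_k$.} On $\mathcal R$ we have $x_0\in\cE$. By \eqref{eq:kac}, Lemma \ref{lm:cover}(iii) and H\"older's inequality,
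\begin{align*}
\mu(\cP\setminus S_k)&\le\EE\bigl[\EE_{x_0}[\tau;\,M\ge k-1];\ \mathcal R\bigr]\\
&\le\EE\bigl[(\EE_{x_0}\tau^{3/2})^{2/3}\,\PP_{x_0}(M\ge k-1)^{1/3};\ \mathcal R\bigr].
\end{align*}
By Propositions \ref{prop:M} and \ref{prop:moment} and by \eqref{eq:norm}, this is at most $C\exp(-\kappa k)$.

\emph{The mass of $\cE$.} Fix an absolute integer $n_1\ge80$ with $8/(n_1-1)\le\kappa_1/2$, and put $\theta=2^{1-g_0}R_0$. Let $\mathcal X$ be the event that $g_0\ge n_1$ and $r_{-1},r_0\ge\theta$. We first show that $\mathcal X$ contributes little to \eqref{eq:norm}.

Let $Z=\max\{Q(r_{-1}),Q(r_0)\}$. Since $\PP(Q(r_0)\le z)\le z$ and $r_{-1},r_0$ are independent, we have $\PP(Z\le z)\le z^2$. On $\mathcal X$ we have $Z\le Q(\theta)<1/(g_0-1)$, so $g_0\le2/Z$ and $Z\le1/(n_1-1)$. Summing over dyadic ranges of $Z$ gives $\EE[g_0;\mathcal X]\le8/(n_1-1)$. Therefore
\begin{equation}\label{eq:nonexc}
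\EE[g_0;\mathcal R\setminus\mathcal X]\ge\kappa_1/2 .
\end{equation}

Now condition on a past in $\mathcal R\setminus\mathcal X$. We claim that the expected number of times $0\le t<\tau$ with $x_t\in\cE$ is at least $g_0/n_1$. If $g_0<n_1$, the time $t=0$ suffices. Otherwise we can write $\{u_{-1},u_0\}=\{b,c\}$ with $r(c)<\theta$, and
\[
x_0=\lambda_b(x_0)\odot b\oplus\lambda_c(x_0)\odot c .
\]
Take $N$ and $\mathcal B$ from Proposition \ref{prop:slow}, with $n=g_0$. By Lemma \ref{lm:cover}(ii), a step with $L_t\ge2^{n/4}\theta$ and $r_t<\theta$ fails to cover a given vertex $a$ with $r(a)<\theta$ with probability at most $2^{1-n/4}$. So with probability at least $0.9-N2^{1-n/4}\ge1/2$, the event $\mathcal B$ holds, step $1$ covers $c$, and steps $2,\ldots,N$ are quiet. In that case $\tau>N$, and by Lemma \ref{lm:cover}(i),
\[
x_t=\lambda_b(x_0)\odot b\oplus\ell_t\odot u_t\in\cE\qquad(1\le t\le N).
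\]
The expected number is thus at least $(N+1)/2\ge g_0/80$, which proves the claim. By \eqref{eq:kac} and \eqref{eq:nonexc}, $\mu(\cE)\ge\kappa_1/(4n_1)$.
\end{proof}

\begin{corollary}
Suppose that $\cP$ has dimension $p\ge2$. Let $\omega$ be the uniform distribution on $\cP$, or any distribution with a density with respect to $p$-dimensional volume on $\cP$. Then
\[
\|\mu-\omega\|_{\rm TV}\ge\max\{\kappa,\ 1-C\exp(-\kappa p)\}.
\]
\end{corollary}
\begin{proof}
Both $\cE$ and $S_{p-1}$ have $\omega$-measure zero.
\end{proof}

\begin{example}[The Exponential Decay Is Sharp]
Take the ball of Example \ref{ex:ball} with $e\ge2k+2$. Start from $\mu$, and let $j$ be the index of a largest coordinate. With probability at least $4^{-k-1}$, the next $k+1$ steps draw distinct indices other than $j$ and all have $z<0$. The differences between these coordinates and coordinate $j$ are then $k+1$ independent uniform variables. So every countable union of $k$-dimensional affine subspaces misses at least $4^{-k-1}$ of the mass of $\mu$.
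\end{example}

\section{Sampling with Random Subsets or a Given Distribution}\label{sec:other}

Algorithm 8 of \cite{YMB} draws a uniform nonempty proper subset $U\subset V$ and moves to a uniform point of the tropical line segment between $\pi_U(x)$ and $\pi_{V\setminus U}(x)$. We call it the \emph{subset sampler}. To sample from a density $f$, that paper uses $I$ steps of tropical HAR as a proposal $x'$ and accepts it with probability $\min\{1,f(x')/f(x)\}$. Neither device removes the singular part.

\begin{proposition}
The subset sampler has a unique stationary distribution, and this distribution gives positive mass to $\cE$. The same is true of the filtered version of either sampler, if $f$ is bounded above and below by positive constants. When $\dim\cP\ge2$, none of these distributions has a density with respect to volume on $\cP$.
\end{proposition}
\begin{proof}
When $U$ is a single vertex, the subset sampler makes a step of Algorithm \ref{alg}. The acceptance probability is at least $\inf f/\sup f$. So each kernel $\widetilde K$ in question satisfies $\widetilde K\ge\alpha K^I$ for some $\alpha>0$ and $I\ge1$. With $\nu$ from Proposition \ref{prop:doeblin} we get $\widetilde K^3(x,\cdot)\ge\alpha^3K^{3I}(x,\cdot)\ge\alpha^3\nu$. Now apply Doeblin's theorem.
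\end{proof}

Although the subset sampler has more moves than Algorithm \ref{alg}, it can be exponentially slower, even in the plane.

\begin{proposition}
For every $k\ge1$ there is a tropical polytope in $\R^3\!/\R\mathbf 1$ with $s=3k$ vertices on which the subset sampler has mixing time at least $2^{s/3}/40$.
\end{proposition}
\begin{proof}
Take the points $a=(0,-2+z,-2-z)$ for $k$ distinct values $z\in(-1,1)$, and form two more families by cyclic shifts of the coordinates. For any other point $b$ of the three families, the minimum of $a-b$ is not attained in the first coordinate. So $a$ is not in the hull of the others, and by symmetry all $3k$ points are vertices.

Every $x$ with $d(x,0)\le1$ is in the hull of any set that meets all three families. The chain therefore stays at such a point unless $U$ or its complement misses a family. This has probability at most $6\cdot2^{s-k}/(2^s-2)\le8\cdot2^{-k}$. Two chains started at distinct such points each remain there for $\lfloor2^k/40\rfloor$ steps with probability at least $0.8$. Their laws at that time are at total variation distance at least $0.6$.
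\end{proof}

\section{Conclusion}

The speed of the vertex HAR with extrapolation and its bias have the same cause: a new term $\ell_t\odot u_t$ tends to dominate the earlier ones. This erases the starting point within order $T(\cP)$ steps, and it also erases all but a bounded number of the continuous random choices made along the way. A longer burn-in therefore cannot remove the concentration on the boundary observed in \cite{YMB}.

We have not tried to optimize the constants. It would be interesting to know the infimum of $\mu(\cE)$ over all tropical polytopes, which is positive by Theorem \ref{thm:limit}. We also leave open whether the mixing time of the subset sampler has a description like \eqref{eq:T}.

\end{document}
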